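# Long-range interval correlations in adapting neurons beyond weak noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Neurons adapt on many time scales, and their firing is often driven by fluctuations. We prove an asymptotic formula for the resulting interspike-interval correlations that requires neither weak noise nor weak adaptation. It applies to multi-dimensional integrate-and-fire neurons with white current noise, an absolute refractory period and uniformly bounded interval moments. Each spike triggers a current $K(t)$ that decays smoothly and at least as fast as $t^{-\beta}$, with $\beta>3/2$. The serial correlation coefficient at lag $k$ then obeys
$$C_V^2\,\rho_k=-F\,\frac{r'}{r}\,K(k/r)+O(k^{-\beta-\delta}),\qquad\delta>0.$$
Here $r$ is the firing rate, $r'$ the slope of the steady-state f–I curve, $C_V$ the coefficient of variation and $F$ the long-time Fano factor. If $r'\neq0$, the correlations therefore reproduce the tail of a power-law kernel, with a measurable prefactor. More can be said for one-dimensional neurons whose voltage cannot fall below the reset, when $K$ is a positive mixture of exponentials. For them the formula holds for every $\beta>1$, and no tail sum $\sum_{k\ge n}\rho_k$ is positive. For the same neurons we also determine the correlations in the limit of slow adaptation of fixed total strength.

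**Keywords:** spike-frequency adaptation, power-law adaptation, serial correlation coefficient, fluctuation-driven regime, integrate-and-fire model, long-term variability

## 1 Introduction

A spike leaves traces in a nerve cell that outlast many interspike intervals (ISIs). Successive intervals $T_i$ are therefore in general dependent (Ratnam and Nelson, 2000). The standard measure of this dependence is the serial correlation coefficient (SCC)
$$\rho_k=\frac{\operatorname{Cov}(T_0,T_k)}{\operatorname{Var}(T_0)}.\tag{1}$$
Together with the coefficient of variation $C_V$, it determines
$$F=C_V^2\Big(1+2\sum_{k\ge1}\rho_k\Big).\tag{2}$$
This is the classical expression for the long-time Fano factor (Cox and Lewis, 1966), and we use it as the definition of $F$.

Schwalger and Lindner (2013) expressed the SCC of an adapting neuron through its phase-response curve (PRC). Their theory assumes weak noise, a deterministic limit cycle and one exponentially decaying current. They left open how adaptation shapes second-order statistics when firing is fluctuation-driven or when many time scales are present. They also left open the sign of the SCC when spike-triggered, subthreshold and stochastic adaptation act together. These cases matter because cortical firing is irregular and measured adaptation often follows a power law over several decades (Drew and Abbott, 2006; Pozzorini et al., 2013).

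The weak-noise theory has since been extended to subthreshold adaptation and colored noise (Shiau et al., 2015; Ramlow and Lindner, 2021). Stronger noise has been treated by expanding in the adaptation strength (Urdapilleta, 2011, 2016), by evaluating master equations or first-passage recursions numerically (Farkhooi et al., 2011; Braun et al., 2017), and by a quasi-renewal closure (Deger et al., 2014).

Here we show that, for power-law adaptation, the correlations at long lags can be found without any of these approximations. For refractory integrate-and-fire (IF) neurons with bounded interval moments and a smooth kernel of exponent $\beta>3/2$, the SCC is asymptotically a multiple of the kernel. The slope of the f–I curve takes over the role of the PRC. For neurons whose voltage cannot fall below the reset, and kernels that are positive mixtures of exponentials, we also obtain inequalities at every lag and the limit of slow adaptation.

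The closest results come from other fields. Tails of this kind can be extracted from the closed covariance equations of linear and quadratic Hawkes processes (Hawkes, 1971; Blanc et al., 2017), but IF neurons have no such equations. In subcritical long-range ferromagnets, the pair correlation is asymptotic to the coupling times a squared susceptibility (Newman and Spohn, 1998; Aoun, 2021). Those proofs use ferromagnetic correlation inequalities, which are unavailable here. They share with ours the idea that a single long-range interaction dominates the correlation.

## 2 Results

### 2.1 Model

We consider the IF neuron
$$\dot v=f_0(v,\mathbf w,z)+\mu-a(t)+\xi(t),\qquad \dot w_j=f_j(v,\mathbf w,z),\qquad a(t)=\sum_{t_i\le t}K(t-t_i).\tag{3}$$
The functions $f_j$ are locally Lipschitz. The noise is Gaussian, with $\langle\xi(t)\xi(t')\rangle=2D\delta(t-t')$ and arbitrary $D>0$. A spike time $t_i$ is recorded when $v$ reaches the threshold $v_T$. Then $v$ and $\mathbf w$ are held at fixed reset values for a refractory period $\tau_0>0$. The ISIs are $T_i=t_i-t_{i-1}$.

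The optional variable $z$ is the state of a finite population of ion channels. It takes finitely many values and jumps at bounded, voltage-dependent rates. Between a spike and the end of the refractory period it changes according to a fixed stochastic matrix with at least one strictly positive column. Thus $z$ may carry memory from one ISI to the next. It can represent subthreshold adaptation, stochastic adaptation or finite-state colored noise.

We make two standing assumptions.

**(A)** Replace $\mu-a(t)$ by a continuous input $I(t)$ with $|I|\le I_{\max}$. The solution exists up to the next spike, and every moment of the ISI is bounded uniformly in $I$ and in the initial channel state. This is required for each $I_{\max}$.

**(K)** The kernel is twice continuously differentiable on $[0,\infty)$, and for some $B<\infty$ and $\beta>1$,
$$|K^{(i)}(t)|\le B\,(1+t)^{-\beta-i},\qquad i=0,1,2.\tag{4}$$

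Assumption (A) holds for the leaky, quadratic and exponential IF models, because their voltage lies above an Ornstein–Uhlenbeck process. It holds for the stable linear generalized IF model, whose voltage is a bounded function plus a component of a stable Gaussian Markov process. Assumption (K) restricts neither the size nor the sign of $K$. No limit cycle is assumed, so the noiseless neuron may be silent or bursting.

We single out one subclass. A neuron has a **floor reset** if it has no variables $\mathbf w$ or $z$ and one of the following holds:

- The reset value is a reflecting lower barrier for $v$, as in Fusi and Mattia (1999).
- $f_0(v)=v^2$, with reset at $-\infty$ and threshold at $+\infty$. This is the theta neuron, the normal form of type I excitability (Ermentrout, 1996). It is defined through $v=\tan(\theta/2)$.

These neurons satisfy (A). From any voltage, the chance to fire within a fixed time is at least that of a freshly reset neuron with input $-I_{\max}$.

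A kernel is **completely monotone** if it is a positive mixture of decaying exponentials. Examples are $\sum_j\Delta_je^{-t/\tau_j}$ with $\Delta_j\ge0$, and $(1+t)^{-\beta}$.

### 2.2 General theory

**Theorem 1.** *Assume (A) and (K), and suppose that either*

*(a) $\beta>3/2$, or*

*(b) the neuron has a floor reset and $K$ is completely monotone.*

*Then there is a unique stationary ISI process for every $\mu$. Its rate $r=1/\langle T\rangle$ is continuously differentiable in $\mu$, its SCC is absolutely summable, and $F\ge2Dr'^2/r$. As $k\to\infty$,*
$$\boxed{\;C_V^2\,\rho_k=-F\,\frac{r'(\mu)}{r(\mu)}\,K(k/r)+O(k^{-\beta-\delta})\;}\tag{5}$$
*with $\delta=\frac13\min\{1,(\beta-1)^2/\beta\}$. More generally, for Lipschitz functions $\varphi$ and $g$,*
$$\operatorname{Cov}\big(\varphi(T_0),g(T_k)\big)=\Big[\sum_{j\in\mathbb Z}\operatorname{Cov}\big(\varphi(T_0),T_j\big)\Big]\;rK(k/r)\;\frac{d\langle g(T)\rangle}{d\mu}+O(k^{-\beta-\delta}).\tag{6}$$
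*The error constants depend on the kernel only through $B$ and $\beta$.*

Each factor in Eq. (6) has a simple meaning. A fluctuation of $T_0$, together with the accompanying changes of its neighbors, shifts all earlier spikes in time. The bracket measures this net shift. A unit shift lowers the adaptation current $k$ intervals later by $rK(k/r)$. This small change is slow, so the neuron responds with its steady-state gain. All three factors refer to the full adapting neuron.

Suppose that $K(t)\sim K_\infty t^{-\beta}$ with $K_\infty>0$, and that $r'\ne0$. Then $F>0$, and the first term of Eq. (5) dominates. **At all sufficiently large lags, $\rho_k$ has the sign of $-r'$**, whatever subthreshold or stochastic channels are included in $z$. For a noiseless oscillator without adaptation, $r'/r$ is the cycle average of the PRC. Equation (5) is thus a finite-noise counterpart of the relation between SCC and PRC.

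If moreover $\beta<3$, the ISI spectrum $S_T(\nu)=\sum_k\operatorname{Cov}(T_0,T_k)e^{ik\nu}$ is singular at zero frequency. Summing Eq. (5) against $1-\cos k\nu$ gives
$$\frac{S_T(\nu)}{S_T(0)}-1\sim2K_\infty r'\,|r\nu|^{\beta-1}\int_0^\infty\frac{1-\cos s}{s^\beta}\,ds,\qquad\nu\to0.\tag{7}$$

### 2.3 One-dimensional IF models with a floor reset

Case (b) covers every exponent for which a pure power law permits stationary firing. For $\beta\le1$, the current $a(t)$ would be infinite at any positive rate.

In this class we can also constrain the correlations at every lag. The following result applies in particular to any finite number of exponential adaptation currents.

**Theorem 2.** *Let the neuron have a floor reset, and let $K\neq0$ be completely monotone and satisfy (K). For all $\mu$ and all $D>0$:*

*(i) The f–I curve has positive slope, $r'(\mu)>0$.*

*(ii) For every $n\ge1$,*
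$$\sum_{k\ge n}\rho_k\le0.\tag{8}$$
*The inequality is strict for $n=1$, so that $F<C_V^2$. If $K$ is not a single exponential, it is strict for every $n$.*

*(iii) $S_T(\nu)>S_T(0)$ for $0<|\nu|\le\pi$.*

The reason is that, under a suitable coupling of the noise, lengthening one ISI can only shorten the later ones. Their total shortening never exceeds the initial delay (Lemma 3).

An alternating geometric SCC with $\rho_1<0$ violates Eq. (8) at $n=2$, and a purely positive SCC violates it at $n=1$. Both patterns of the weak-noise theory are therefore impossible in this class, at any noise level and for any number of time scales.

### 2.4 Slow adaptation of fixed total strength

In Theorem 1 the distant tail of the kernel carries little weight, and it acts only once. A slow current of finite total weight acts repeatedly. The same method applies to this situation.

**Theorem 3.** *Let the neuron have a floor reset. Let $K$ and $J$ be completely monotone and satisfy (K), with $K=0$ allowed. Consider the kernel*
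$$K_\Lambda(t)=K(t)+\Lambda^{-1}J(t/\Lambda).$$
*Denote by $r_0$, $r_0'$, $C_{V,0}$ and $F_0$ the statistics of the neuron with kernel $K$ alone, evaluated at the unique solution of $\mu_*=\mu-r_0(\mu_*)\int_0^\infty J$. As $\Lambda\to\infty$, we have $r\to r_0$ and $C_V\to C_{V,0}$. If $k/(r_0\Lambda)\to s>0$, then*
$$r_0\Lambda\,C_V^2\rho_k\to F_0\,\Gamma(s),\qquad\text{and}\qquad F\to\frac{F_0}{\big(1+r_0'\int_0^\infty J\big)^2}.\tag{9}$$
*Here $\Gamma$ is the even integrable function, continuous for $s>0$, whose Fourier transform is $|1+r_0'\hat J(\nu)|^{-2}-1$, with $\hat J(\nu)=\int_0^\infty J(s)e^{-i\nu s}ds$.*

A linear-feedback ansatz predicts a formula of this form (compare Deger et al., 2014, Eq. 10). Theorem 3 proves it lag by lag, with arbitrarily strong fast adaptation in the background. The slow kernel may be a truncated power law $(s_0+s)^{-b}e^{-s}$ with any $b,s_0>0$.

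For a single exponential current with jump $\Delta$ and time constant $\tau_a\to\infty$ at fixed $\Delta\tau_a$, put $\kappa=r_0'\Delta\tau_a$. Equation (9) becomes
$$\rho_k\sim-\frac{\kappa(2+\kappa)}{2(1+\kappa)}\,\frac{e^{-(1+\kappa)k/(r\tau_a)}}{r\tau_a},\qquad\sum_{k\ge1}\rho_k\to-\frac12+\frac{1}{2(1+\kappa)^2}.\tag{10}$$
The sum has the form of the high-rate limit of Schwalger and Lindner (2013), with their gain $1/v_T$ replaced by $r_0'$. For floor-reset neurons it holds at any noise intensity, including subthreshold input.

### 2.5 A rebound neuron with positive correlations

A purely inhibitory kernel can also produce a positive tail. Take $f_0=-v+5z$, with reset $0$ and threshold $1$. Let $z\in\{0,1\}$ be a channel that opens at unit rate while $v<-1$ and is closed by each spike.

First let $K=0$. At $\mu=0$, the mean ISI diverges as $D\to0$, because $v$ must leave $(-1,1)$. At $\mu=-2$, it stays bounded: the voltage relaxes towards $-2$, the channel opens after a bounded mean time, and the drift is then at least $2$. Hence $r(-2)>r(0)$ for small $D$.

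Fix such a $D$ and take $K=\varepsilon(1+t)^{-2}$. By Lemma 1, the mean ISIs change by $O(\varepsilon)$. For small $\varepsilon>0$ there is therefore a $\mu\in(-2,0)$ with $r'(\mu)<0$. At this input, Theorem 1 gives $\rho_k>0$ for all large $k$.

## 3 Discussion

We have related the long-range ISI correlations of an adapting neuron to its adaptation kernel, without expanding in the noise or in the adaptation strength. Under the assumptions of Theorem 1, the spike-generating mechanism affects the tail only through $r$, $r'$, $C_V$ and $F$. For a power-law kernel and $r'\neq0$, the relation can be inverted:
$$K(k/r)\sim-\frac{r\,C_V^2}{r'F}\,\rho_k.\tag{11}$$
Both the exponent and the amplitude of the slow current are thus determined by spike times recorded at neighboring constant inputs. No model has to be fitted and no PRC has to be measured. Long stationary recordings would be needed, because the correlations are small at large lags.

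The results have limits. We added a refractory period to the model in order to keep the adaptation current bounded. Our error bounds are not uniform as $D\to0$, and they give no practical estimate of the lag at which the asymptotic regime begins. The cortical kernels of Pozzorini et al. (2013) have exponents somewhat below one, up to a cutoff. Equation (5) does not describe the lags inside such a window. For floor-reset neurons, completely monotone kernels of this type are covered by Theorem 2 and, in the slow limit, by Theorem 3.

Two questions remain open. We do not know for which other neurons Eq. (5) holds when $1<\beta\le3/2$. We also do not know whether every individual $\rho_k$ is negative under the assumptions of Theorem 2. We have proved this only for large $k$ and power-law kernels.

## 4 Material and Methods

### 4.1 States and linear response

Throughout, $\mu$ ranges over a bounded interval, and $C,c>0$ are constants independent of states and indices. Put $\sigma=\sqrt{2D}$ and $\omega(t)=(1+|t|)^{-\beta}$. One of $|m|$ and $|n-m|$ is at least $|n|/2$, so
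$$\sum_{m\in\mathbb Z}\omega(m)\,\omega(n-m)\le C\omega(n).\tag{12}$$

The state at spike $n$ is $x_n=(z_n;T_n,T_{n-1},\dots)$, where $z_n$ is the channel state at the threshold crossing. These states form a Markov chain. We admit every sequence of intervals in $[\tau_0,\infty)$ as a state. We write $E_x$ for expectation in the run started from $x_0=x$ at time $t_0=0$.

For $x=(z;T_0,T_{-1},\dots)$, the ages of the past spikes are $S_0=0$ and $S_i=T_0+\dots+T_{1-i}\ge i\tau_0$. Define
$$a_x(t)=\sum_{i\ge0}K(t+S_i),\qquad b_{x,l}(t)=-\frac{\partial a_x(t)}{\partial T_{-l}}=-\sum_{i>l}K'(t+S_i).\tag{13}$$
Assumption (K) gives
$$|a_x(t)|\le C(1+t)^{1-\beta},\qquad|b_{x,l}(t)|\le C\omega(t+l),\qquad|\dot b_{x,l}(t)|\le C(1+l)^{-\beta-1}.\tag{14}$$
For any two states and any $n$, it also gives
$$\|a_x-a_{x'}\|_\infty\le C\sum_{0\le l<n}\omega(l)\,|T_{-l}-T'_{-l}|+C(1+n)^{1-\beta}.\tag{15}$$
The last term can be omitted if all older intervals agree.

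An *input rule* prescribes the input during each ISI as a continuous function of time, which may depend on the earlier spike times. The run from $x$ uses the bounded rule
$$\mu-a_x(t)-\sum_{0<t_m\le t}K(t-t_m).$$
All rules below lie in a fixed bounded set. By (A), all conditional moments of the ISIs are then uniformly bounded.

Write $\xi\,dt=\sigma\,dW$, with $W$ frozen during refractory periods. For a bounded perturbation $s$ of the rule, let
$$M_n(s)=\sigma^{-1}\int_0^{t_n}s\,dW,\qquad[s]_n=\inf\big\{\alpha n^{1/2}+\alpha'n^{3/2}:\ \alpha,\alpha'\ge0,\ |s(t)|\le\alpha+\alpha't\big\}.$$

**Lemma 1.** *Let $Y$ be a function of $(T_m,z_m)_{1\le m\le n}$ whose second moment is at most $1$ under all rules considered. The derivative of $E_IY$ with respect to the rule $I$, in the direction $s$, is $R_I(s)=E_I[YM_n(s)]$. It satisfies*
$$|R_I(s)|\le C[s]_n,\qquad|R_{I+s'}(s)-R_I(s)|\le C[s]_n[s']_n.\tag{16}$$

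*Proof.* Let $Q(s,s')=\sigma^{-2}\int_0^{t_n}ss'\,dt$, omitting the refractory periods. The time $t_n$ is almost surely finite under every rule. By Girsanov's theorem, the law under $I+\varepsilon s$ up to $t_n$ therefore has the density
$$\exp\big(\varepsilon M_n(s)-\tfrac12\varepsilon^2Q(s,s)\big)$$
with respect to the law under $I$.

Differentiating in $\varepsilon$ multiplies this density by $M_n(s)-\varepsilon Q(s,s)$. This is $M_n(s)$ formed with the driving noise of the perturbed system. A further derivative in the direction $s'$ gives the factor $M_n(s)M_n(s')-Q(s,s')$, again formed with that noise.

Since $\|t_n\|_p\le C_pn$, the Burkholder–Davis–Gundy inequality gives $\|M_n(s)\|_4\le C[s]_n$. Also $\|Q(s,s')\|_2\le C[s]_n[s']_n$. These bounds justify integrating the differentiated densities along segments of rules, by Fubini's theorem. Hölder's inequality then yields Eq. (16). ∎

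For deterministic $s$, the same density shows that the relative entropy of the two laws is at most $\mathcal H=\int_0^\infty s^2dt/(2\sigma^2)$. By the Bretagnolle–Huber inequality, the two laws have a common part of mass at least $\frac12e^{-\mathcal H}$.

### 4.2 Decay of perturbations

For two runs, put $d_n=|T_n-T_n'|+\mathbf 1\{z_n\ne z_n'\}$.

**Lemma 2.** *In either case of Theorem 1, the runs from $x$ and $x'$ can be coupled so that, for all $n\ge1$,*
$$E\,d_n\le C\sum_{m=0}^{n-1}\omega(n-m)\,e_m,\qquad e_m=\sup_{t\ge m\tau_0}|a_x(t)-a_{x'}(t)|+\mathbf 1\{m=0,\ z\ne z'\}.\tag{17}$$

We prove case (a) here and case (b) in Section 4.3. Maximal couplings for chains with long memory were used by Bressaud et al. (1999). The role of square summability was recognized by Johansson and Öberg (2003), and block couplings appear in Johansson et al. (2012). We need the sharp decay rate $\omega$.

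*Proof in case (a).* Let block $p\ge0$ consist of the pairs $(T_n,z_n)$ with $pL<n\le(p+1)L$. Given the earlier blocks, couple the two $p$-th blocks maximally. Let $A_p$ be the indicator that they differ, with $A_{-1}=\mathbf 1\{z\neq z'\}$. Let $V_p$ be the average of $|T_n-T_n'|$ over block $p$. Until $L$ is fixed, constants do not depend on $L$.

Let $\tilde x$ be obtained by appending the first $pL$ primed intervals to $x$. Then $\|a_{\tilde x}-a_{x'_{pL}}\|_\infty\le e_{pL}$.

*Suppose that $A_{p-1}=1$.* Since $\beta>3/2$, Eq. (14) bounds $\int_0^\infty(a_{x_{pL}}-a_{\tilde x})^2dt$ by a constant. Each neuron also has probability at least $c$ of leaving the refractory period in one fixed channel state. The entropy bound therefore gives a common part of mass at least $c_1>0$. Replacing $a_{\tilde x}$ by $a_{x'_{pL}}$ costs at most $C\sqrt L\,e_{pL}$ in total variation, by Lemma 1. Hence
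$$E[A_p\mid\text{past}]\le1-c_1+C\sqrt L\,e_{pL},\qquad E[V_p\mid\text{past}]\le C_1,$$
where we take $C_1\ge1$.

*Suppose that $A_{p-1}=0$.* The channel states at the start of the block agree. By Eq. (15), the two rules differ by at most
$$\epsilon_p=e_{pL}+CL^{1-\beta}\sum_{0\le q\le p-2}\omega(p-q)V_q.$$
Let $P$ and $P'$ be the conditional laws of the two blocks. Apply Lemma 1 to all $Y$ with $|Y|\le1+t_L/L$, where $t_L$ is the duration of the block. This gives
$$\int(1+t_L/L)\,|dP-dP'|\le C\sqrt L\,\epsilon_p.$$
On the event of disagreement, the marginals of a maximal coupling are $(P-P')^+$ and $(P-P')^-$. Consequently $E[A_p+V_p\mid\text{past}]\le C\sqrt L\,\epsilon_p$.

Now put $y_p=E[A_p+c_1V_p/(2C_1)]$ and $y_{-1}=A_{-1}\le e_0$. Combining the two cases,
$$y_p\le\Big(1-\frac{c_1}2\Big)y_{p-1}+CL^{3/2-\beta}\sum_{0\le q\le p-2}\omega(p-q)\,y_q+C\sqrt L\,e_{pL}.\tag{18}$$
Fix $L$ so large that the kernel $\pi$ of this renewal inequality has total mass $\bar\pi<1$.

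If $l$ nonnegative integers sum to $j$, one of them is at least $j/l$. Since $\pi\le C\omega$, the convolution powers satisfy
$$\pi^{*l}(j)\le Cl^{1+\beta}\,\bar\pi^{\,l-1}\omega(j).$$
Summing over $l$ gives $y_p\le C\sum_{q=0}^p\omega(p-q)e_{qL}$. As $L$ is now fixed, this implies Eq. (17). ∎

### 4.3 Comparison for neurons with a floor reset

Let $\mathcal T_I(U)$ be the $U$-quantile of the ISI under the input $I$. For $h\ge0$,
$$I'(t+h)\ge I(t)\ \text{ for }0\le t\le\mathcal T_I(U)\quad\Longrightarrow\quad\mathcal T_{I'}(U)\le\mathcal T_I(U)+h.\tag{19}$$
To see this, start the primed neuron a time $h$ earlier. When the unprimed neuron leaves its refractory period, the primed one has either fired or lies at or above the reset. From then on give both the same noise. By the comparison theorem for scalar diffusions, they remain ordered as long as their inputs are ordered. Thus $P_{I'}(T\le t+h)\ge P_I(T\le t)\geq U$ at $t=\mathcal T_I(U)$.

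The quantile coupling attains the Wasserstein distance. Lemma 1, applied to Lipschitz functions of $T_1$, therefore gives
$$E|\mathcal T_I(U)-\mathcal T_{I'}(U)|\le C\|I-I'\|_\infty\tag{20}$$
for uniform $U$. We generate all runs from the same independent uniform variables, setting $T_{n+1}=\mathcal T_{\mu-a_{x_n}}(U_{n+1})$.

The next lemma is a nonlinear analogue of the theorem of Kaluza (1928) on reciprocals of power series with log-convex coefficients.

**Lemma 3.** *Assume case (b). Let $x$ and $x'$ differ only in that $T_0'-T_0=\eta_0>0$, and put $\eta_n=\sum_{j=0}^n(T_j'-T_j)$. Then*
$$\eta_0\ge\eta_1\ge\dots\ge0,\qquad0\le a_{x_n}-a_{x_n'}\le C\eta_0\,\omega(n).$$
*If $K$ contains at least two time scales, then $a_{x_n'}(t)<a_{x_n}(t)$ for all $t>0$ and all $n\ge0$.*

*Proof.* The case $K=0$ is trivial. Otherwise $H=-K'$ is positive and log-convex, being a mixture of exponentials. We prove by induction that $\eta_0\ge\dots\ge\eta_n\ge0$ and $a_{x_n'}\le a_{x_n}$. For $n=0$, the second inequality holds strictly because $K$ is strictly decreasing.

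Assume the claim for $n$. Let $S_i$ and $S_i'$ be the spike ages in $x_n$ and $x_n'$. Then $S_i'-S_i=\eta_n-\eta_{n-i}\le0$ for $i\le n$, and $S_i'-S_i=\eta_n$ for $i>n$. For $0\le h\le\eta_n$, define
$$\Phi_h(t)=a_{x_n'}(t)-a_{x_n}(t+h)=\sum_{i\le n}\int_{S_i'}^{S_i+h}H(t+s)\,ds-\sum_{i>n}\int_{S_i+h}^{S_i'}H(t+s)\,ds.\tag{21}$$
Put $s_*=S_n+h$. The first sum involves only $s\le s_*$, and the second only $s>s_*$. By log-convexity, $H(t+s)/H(t+s_*)$ is nonincreasing in $t$ for $s\le s_*$ and nondecreasing for $s\ge s_*$. Hence $\Phi_h(t)/H(t+s_*)$ is nonincreasing in $t$.

Write $T=T_{n+1}$ and $T'=T_{n+1}'$. The induction hypothesis and Eq. (19) give $T'\le T$.

If $\Phi_h(T')\ge0$, then $\Phi_h\ge0$ on $[0,T']$. Equation (19), with the two runs exchanged, then gives $T\le T'+h$. This applies to $h=\eta_n$, for which the second sum vanishes. We conclude that $0\le\eta_{n+1}\le\eta_n$.

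For $h<T-T'$, the same implication forces $\Phi_h(T')<0$, and hence $\Phi_h<0$ on $[T',\infty)$. Letting $h\uparrow T-T'$, we obtain $\Phi_{T-T'}\le0$ on $[T',\infty)$. If $T=T'$, this follows directly from the induction hypothesis. The identity
$$a_{x_{n+1}'}(t)-a_{x_{n+1}}(t)=\Phi_{T-T'}(T'+t)$$
completes the induction.

For the upper bound, note that $-\Phi_0$ is at most the second sum in Eq. (21). That sum is at most $\eta_0\sum_{i>n}H(S_i)\le C\eta_0\omega(n)$.

With at least two time scales, $H$ is strictly log-convex. The ratio $\Phi_h(t)/H(t+s_*)$ is then strictly decreasing, unless $S_i'=S_i+h$ for every $i$. The indices $i=0$, $i=n+1$ and $i=n$ would give in turn $h=0$, $\eta_n=0$ and $\eta_0=0$, which is excluded. Thus $\Phi_{T-T'}<0$ on $(T',\infty)$. ∎

*Proof of Lemma 2 in case (b).* For $0\le m\le n$, form a hybrid run by appending the first $m$ unprimed intervals to $x'$ and continuing from there. Hybrid $0$ is the primed run, and hybrid $n$ contains the unprimed $T_n$.

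Hybrids $m$ and $m+1$ share their first $m$ intervals. By Eq. (20), their next intervals differ by at most $Ce_m$ in mean. Afterwards they evolve from states that differ only in that interval. By Lemma 3 and Eq. (20), their $n$-th intervals differ by at most $C\omega(n-m)e_m$ in mean. Summing over $m$ gives Eq. (17). ∎

### 4.4 Stationary state and a covariance inequality

Inserting Eq. (14) into Lemma 2 and using Eq. (12), we obtain
$$\begin{aligned}E\,d_n&\le Cn^{1-\beta}&&\text{for arbitrary }x,x',\\ E\,d_n&\le C(T_0+T_0')\,\omega(n)&&\text{if }x,x'\text{ differ only in }(T_0,z).\end{aligned}\tag{22}$$

By the first bound and the Markov property, the law of any finite window around index $n$ is a Cauchy sequence in Wasserstein distance. Its limit does not depend on $x$. The limits define a stationary process. This process obeys the model, because the transition law is continuous in the product topology by Eq. (15) and Lemma 1. The same bound shows that the stationary law is unique. We write $\bar T=1/r$ for its mean ISI.

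Let $\mathcal F_m$ be generated by the states up to spike $m$, and put $\Delta_mY=E[Y|\mathcal F_m]-E[Y|\mathcal F_{m-1}]$. For Lipschitz $g$, the second bound in Eq. (22) gives
$$|\Delta_mg(T_n)|\le C\,T_m\,\omega(n-m),\qquad m\le n.\tag{23}$$
This holds both in the stationary process and in a run from any state.

In the stationary process, the first bound in Eq. (22) implies $g(T_n)-\langle g\rangle=\sum_{m\le n}\Delta_mg(T_n)$. Orthogonality of martingale differences and Eq. (12) then give
$$|\operatorname{Cov}(\varphi(T_0),g(T_j))|\le C\omega(j),\qquad j\in\mathbb Z.$$

The martingale differences of $S_i=T_0+\dots+T_{1-i}$ have $L^p$ norms at most $C_p\sum_{-i<j\le0}\omega(j-m)$. These numbers are bounded, and their sum over $m$ is at most $C_pi$. Burkholder's inequality gives $\|S_i-i\bar T\|_p\le C_p\sqrt i$ for every $p\geq2$. Hence the set of states
$$G_\Lambda=\big\{x:\ |S_i-i\bar T|\le\max(i,\Lambda)^{2/3}\text{ for all }i\big\}\tag{24}$$
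has stationary probability $1-O(\Lambda^{-q})$ for every $q$. It is convex in the intervals and does not restrict $z$.

The next lemma is a covariance estimate of the type of Föllmer (1982). Its proof combines martingales and couplings, as in Chazottes et al. (2007).

**Lemma 4.** *Let $\Psi$ be a function of $x_N$, with $N\ge0$. Suppose that*
$$|\Psi(x_N)-\Psi(x_N')|\le\sum_{j\le N}\ell_j\,d_j$$
*whenever both states lie in $G_\Lambda$ and differ in finitely many places. Then, for every $q$,*
$$|\operatorname{Cov}(\varphi(T_0),\Psi)|\le C\sum_{j\le N}\omega(j)\,\ell_j+C_q\|\Psi\|_4\,\Lambda^{-q}.\tag{25}$$

*Proof.* For each $m\le0$, construct a primed copy of the stationary process as follows. It agrees with the original before index $m$. Its $m$-th pair $(T'_m,z'_m)$ is drawn independently of $(T_m,z_m)$, given $\mathcal F_{m-1}$. Afterwards the two runs are coupled by Lemma 2.

Given $\mathcal F_{m-1}$, the primed process is independent of $\Delta_m\varphi(T_0)$, which has conditional mean zero. Therefore
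$$\operatorname{Cov}(\varphi(T_0),\Psi)=\sum_{m\le0}E\big[\Delta_m\varphi(T_0)\,\big(\Psi(x_N)-\Psi(x_N')\big)\big].$$
Equations (22) and (23) give $E[|\Delta_m\varphi(T_0)|\,d_j]\le C\omega(m)\omega(j-m)$. On the event that both states lie in $G_\Lambda$, summing over $m$ yields the first term of Eq. (25). On the complement, Hölder's inequality and $\sum_m\|\Delta_m\varphi(T_0)\|_4\le C$ yield the second term. ∎

### 4.5 Proof of Theorem 1

Put $\psi_n(x)=E_xg(T_n)$.

**Step 1: sensitivity to the past.** Decompose $M_n(s)$ into its increments over the ISIs. The $m$-th increment is known at time $t_m$ and has mean zero given the trajectory up to $t_{m-1}$. By Lemma 1, the strong Markov property and Eq. (23), the derivative of $\psi_n$ in the direction $s$ is
$$R(s)=\sum_{m=1}^nE_x\big[\Delta_mg(T_n)\,\big(M_m(s)-M_{m-1}(s)\big)\big],\tag{26}$$
and the $m$-th term is bounded by $C\omega(n-m)\sup_{t\ge(m-1)\tau_0}|s(t)|$.

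Taking $s=b_{x,l}$ and using Eqs. (12) and (14), we find
$$|\partial\psi_n/\partial T_{-l}|\le C\omega(n+l).\tag{27}$$
By Lemma 2, a change of $z$ changes $\psi_n$ by at most $C\omega(n)$.

We can also split $b_{x,l}(t)$ into the constant $b_{x,l}(0)$ and a remainder of size at most $Ct(1+l)^{-\beta-1}$. Lemma 1 then gives
$$\frac{\partial\psi_n}{\partial T_{-l}}=b_{x,l}(0)\,\partial_\mu\psi_n(x)+O\big(n^{3/2}(1+l)^{-\beta-1}\big).\tag{28}$$

**Step 2: convergence to the steady-state gain.** With $s=1$, Eq. (26) shows that $|\partial_\mu\psi_n|\le C$. Separating its last $j$ terms gives
$$\partial_\mu\psi_n(x)=E_x\big[(\partial_\mu\psi_j)(x_{n-j})\big]+O(j^{1-\beta}).$$
By Eq. (16),
$$|\partial_\mu\psi_j(y)-\partial_\mu\psi_j(y')|\le Cj\,\|a_y-a_{y'}\|_\infty+C\,\mathbf 1\{z\ne z'\}$$
for states $y,y'$ with channel states $z,z'$. After $n-j$ coupled steps from arbitrary initial states, the mean of the right-hand side is at most $Cj(n-j)^{1-\beta}$, by Eqs. (15) and (22).

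For $n'\ge n$, condition on the first $n'-n$ steps of the longer run. This gives
$$|\partial_\mu\psi_n(x)-\partial_\mu\psi_{n'}(x')|\le Cj^{1-\beta}+Cj(n-j)^{1-\beta}.$$
Choose $j\approx n^{(\beta-1)/\beta}$. The derivatives, which are continuous in $\mu$, then converge uniformly in $x$ and $\mu$. Since $\psi_n\to\langle g\rangle$, the stationary mean is continuously differentiable, and
$$\partial_\mu\psi_n(x)=\frac{d\langle g\rangle}{d\mu}+O(n^{-\gamma}),\qquad\gamma=\frac{(\beta-1)^2}{\beta}.\tag{29}$$

**Step 3: extracting the leading term.** For large $k$, put
$$n=\lceil k^{1/3}\rceil,\qquad N=k-n,\qquad\lambda=rK(k/r)\,\frac{d\langle g\rangle}{d\mu}.$$
Define
$$\Psi=\psi_n(x_N)-\lambda\sum_{|j|\le n}T_j.$$
Its $L^4$ norm is bounded. By the Markov property,
$$\operatorname{Cov}(\varphi(T_0),g(T_k))=\lambda\sum_{|j|\le n}\operatorname{Cov}(\varphi(T_0),T_j)+\operatorname{Cov}(\varphi(T_0),\Psi).$$

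For $|j|\le n$, the interval $T_j$ lies at lag $l=N-j\in[k-2n,k]$ in $x_N$. If $x_N\in G_k$, the bounds on $K'$ and $K''$ give
$$b_{x_N,l}(0)=-\sum_{i>l}K'(i\bar T)+O(k^{-\beta-1/3})=rK(k/r)+O(k^{-\beta-1/3}).$$
By Eqs. (28) and (29), the term subtracted in $\Psi$ therefore cancels $\partial\psi_n/\partial T_j$ to leading order.

Since $G_k$ is convex, Lemma 4 applies with $\Lambda=k$ and
$$\ell_j=\begin{cases}Ck^{-\beta}\,(k^{-1/3}+n^{-\gamma}),&|j|\le n,\\ C\omega(k-j),&|j|>n,\ j\le N.\end{cases}$$
The second line comes from Eq. (27), and $\ell_N$ also accounts for $z_N$.

In the second range, both $|j|$ and $k-j$ are at least $n$, and one of them is at least $k/2$. This range contributes $O(k^{-\beta}n^{1-\beta})$ to Eq. (25). Extending the sum of covariances from $|j|\le n$ to all $j$ causes an error of the same order. Since $\gamma<\beta-1$, the total error is $O(k^{-\beta-\delta})$. This proves Eq. (6).

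For $\varphi(T)=g(T)=T$, the bracket in Eq. (6) equals $F/r^2$, and the derivative equals $-r'/r^2$. Multiplication by $r^2$ gives Eq. (5). The constants depend on $K$ only through Eq. (4).

**Step 4: the bound on $F$.** This is a Cramér–Rao argument (compare Dechant and Sasa, 2020). Take $g(T)=T$ and a stationary initial state. Lemma 1 and the Cauchy–Schwarz inequality give
$$\Big|\sum_{m=1}^n\langle\partial_\mu\psi_m\rangle\Big|=|\operatorname{Cov}(t_n,M_n(1))|\le\Big(\operatorname{Var}(t_n)\,\frac{n\bar T}{2D}\Big)^{1/2}.$$
Divide by $n$, and use Eq. (29) and $\operatorname{Var}(t_n)/n\to F\bar T^2$. The result is $F\ge2Dr'^2/r$. ∎

### 4.6 Proof of Theorem 2

**Strict response.** For a single ISI, put $Z_I(s)=-E_I[T\,M_1(s)]$. This is linear in $s$, and Eq. (19) shows that it is nonnegative for $s\ge0$. We claim that $Z_I(s)>0$ if $s$ is continuous and positive on $(0,\infty)$.

Otherwise $Z_I$ vanishes on all continuous functions with compact support in $(0,\infty)$. Then $T$ is uncorrelated with every increment of the driving Brownian motion. Condition $T$ on the increments over a finite time grid. Increasing one increment, with the Brownian bridges fixed, amounts to adding a positive input. The conditional mean is therefore nonincreasing in each increment.

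A monotone function of independent Gaussian variables that is uncorrelated with each of them is almost surely constant. Refining and extending the grid shows that $T$ is constant. This is impossible, because the noise can delay firing arbitrarily long. The claim follows.

The inputs $\mu-a_x$ are uniformly bounded and uniformly Lipschitz, and they approach $\mu$ uniformly as $t\to\infty$. They form a relatively compact set in the supremum norm. By Eq. (16), $Z_I(1)$ is continuous in $I$. Hence $Z_I(1)\ge c$ on this set.

**Part (i).** Start two runs from the same state, with currents $\mu$ and $\mu'=\mu+\varepsilon$, where $\varepsilon>0$. We claim that $T_n'\le T_n$ and $a_{x_n'}-\varepsilon\le a_{x_n}$ for all $n$.

If this holds up to $n$, then $S_i'\le S_i$ for all $i$. Since $H$ is nonincreasing, so is the function
$$a_{x_n'}(t)-\varepsilon-a_{x_n}(t+h)=\sum_i\int_{S_i'}^{S_i+h}H(t+s)\,ds-\varepsilon$$
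for every $h\ge0$. As in Lemma 3, Eq. (19) gives $T'_{n+1}\le T_{n+1}$ and shows that this function is negative on $[T'_{n+1},\infty)$ whenever $h<T_{n+1}-T'_{n+1}$. Passing to the limit in $h$, or using the hypothesis if the two intervals coincide, proves the claim for $n+1$.

Thus $y_n=E|T_n-T_n'|=E(T_n-T_n')$. The bound $Z_I(1)\ge c$ and Eqs. (15) and (20) give
$$y_{n+1}\ge c\varepsilon-C\sum_{0\le l<n}\omega(l)\,y_{n-l}.$$
Letting $n\to\infty$, we find that $y=\bar T(\mu)-\bar T(\mu+\varepsilon)$ satisfies $y\ge c\varepsilon-Cy$. Hence $r'>0$. This argument also covers $K=0$.

**Parts (ii) and (iii).** Given a stationary $x_{-1}$, draw two independent versions of the next interval, and label them so that $\eta_0=T_0'-T_0\ge0$. Put
$$p_j=E[T_j\mid x_0]-E[T_j'\mid x_0'].$$
Then $p_0=-\eta_0$. Lemma 3 gives $p_j\ge0$ for $j\ge1$, and $\sum_{j\ge1}p_j\le\eta_0$. The martingale decomposition and stationarity give
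$$\operatorname{Cov}(T_0,T_k)=\sum_{j\ge0}E[\Delta_0T_j\,\Delta_0T_{j+k}]=\frac12E\sum_{j\ge0}p_j\,p_{j+k}.\tag{30}$$

For $n\ge1$, let $P_n=\sum_{k\ge n}p_k$. This sequence is nonnegative and nonincreasing, so
$$\sum_{k\ge n}\operatorname{Cov}(T_0,T_k)=\frac12E\Big[-\eta_0P_n+\sum_{j\ge1}p_jP_{n+j}\Big]\le\frac12E\big[\eta_0(P_{n+1}-P_n)\big]=-\frac12E[\eta_0p_n].$$
This proves Eq. (8).

The event $\eta_0>0$ has positive probability. On it, $a_{x_0'}<a_{x_0}$, and the strict response gives $p_1>0$. With at least two time scales, the last statement of Lemma 3 likewise gives $p_n>0$ for every $n$. This proves (ii).

Finally, Eq. (30) gives
$$S_T(\nu)=\frac12E\Big|\eta_0-\sum_{j\ge1}p_je^{ij\nu}\Big|^2.$$
The real part of the expression inside the modulus is at least $\eta_0-\sum_{j\ge1}p_j+p_1(1-\cos\nu)$. Since $\eta_0-\sum_{j\ge1}p_j\ge0$, part (iii) follows. ∎

### 4.7 Proof of Theorem 3

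**Uniform estimates.** For $\Lambda\ge1$, put $\omega_\Lambda(t)=\omega(t)+\Lambda^{-1}\omega(t/\Lambda)$. Its sum over the integers is bounded uniformly in $\Lambda$, and $\omega_\Lambda(t/2)\le C\omega_\Lambda(t)$. It therefore satisfies Eq. (12).

For the kernel $K_\Lambda$, we have $|a_x|\le C$ and $|b_{x,l}(t)|\le C\omega_\Lambda(t+l)$, uniformly in $\Lambda$. These are the only quantitative properties of the kernel used in Section 4.3 and in Eqs. (23)–(26). Those estimates thus hold with $\omega_\Lambda$ in place of $\omega$ and with constants independent of $\Lambda$. In particular,
$$c_k:=\operatorname{Cov}(T_0,T_k)=O(\omega_\Lambda(k)).$$
Below, $o(1)$ refers to $\Lambda\to\infty$ at fixed $n$.

**Local statistics.** Start from $x\in G_\Lambda$. A Riemann-sum estimate shows that the current due to $J$, including that of new spikes, equals
$$r\int_0^\infty J+O(\Lambda^{-1/3}+t/\Lambda).$$
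By Lemma 1, the means and covariances of the first $n$ intervals differ by $o(1)$ from those of the neuron with kernel $K$ and current $\mu-r\int J$. The same is true of $\partial_\mu\psi_n$, where now $g(T)=T$.

Letting $n\to\infty$ afterwards gives $r-r_0(\mu-r\int J)\to0$. The left-hand side is a continuous, strictly increasing function of $r$, so $r$ converges to its unique zero $r_0(\mu_*)$. It follows in the same way that, for fixed $k$, $c_k$ converges to the covariance for the kernel $K$ at $\mu_*$. Equation (29) for that kernel gives
$$\partial_\mu\psi_n=-r_0'/r_0^2+O(n^{-\gamma})+o(1)\qquad\text{uniformly on }G_\Lambda.$$

**A closed equation.** Split $b_{x,l}$ into the parts due to $K$ and to $J$. By Eq. (26), the first part contributes $O(\omega(n+l))$ to $\partial\psi_n/\partial T_{-l}$ once $\Lambda$ is large. On $G_\Lambda$, the second part equals
$$r\Lambda^{-1}J(l\bar T/\Lambda)+O\big((\Lambda^{-1/3}+t/\Lambda)\,\Lambda^{-1}\omega(l/\Lambda)\big).$$
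Consider
$$\Psi=\psi_n(x_{k-n})+\frac{r_0'}{r_0\Lambda}\sum_{l\ge0}J(l\bar T/\Lambda)\,T_{k-n-l}.$$
It is bounded in $L^4$. By Lemma 1, its derivative with respect to $T_{k-n-l}$ is bounded on $G_\Lambda$ by
$$C\omega(n+l)+\big(Cn^{-\gamma}+o(1)\big)\Lambda^{-1}\omega(l/\Lambda).$$
Moreover,
$$\sum_{l\ge0}\omega_\Lambda(k-n-l)\,\omega(n+l)\le C\omega_\Lambda(k)\,n^{1-\beta}+C\omega(k).$$
For $k\bar T/\Lambda\to s>0$, Lemma 4 therefore yields
$$\Lambda c_k=-\frac{r_0'}{r_0}\sum_{l\ge0}J(l\bar T/\Lambda)\,c_{k-n-l}+O(n^{-\gamma})+o(1).\tag{31}$$

**Solution.** Consider the even signed measures $m_\Lambda=\sum_{k\in\mathbb Z}c_k\,\delta_{k\bar T/\Lambda}$. Because $c_k=O(\omega_\Lambda(k))$, they are tight and bounded in total variation. Let $m$ be a subsequential weak limit.

The same bound shows that $m$ has an integrable density away from $0$. It also shows that the lags $L<|k|\le\varepsilon\Lambda$ carry mass $O(L^{1-\beta}+\varepsilon)$. Together with the convergence of $c_k$ at fixed $k$, this identifies the atom of $m$ at $0$ as $F_0/r_0^2$.

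Extend $J$ by zero to negative arguments. In Eq. (31), let first $\Lambda\to\infty$ along the subsequence and then $n\to\infty$. The jump of $J$ at $0$ is harmless, because $|m_\Lambda|$ has uniformly small mass near $s$. We obtain
$$r_0\Lambda c_k\to-r_0'\,(J*m)(s).$$
By dominated convergence, this continuous function of $s>0$ is the density of $m$ there.

Put $\zeta=\delta_0+r_0'J(s)\,ds$, and let $\check\zeta$ be its reflection. We have shown that $\zeta*m$ is supported on $(-\infty,0]$. The same is then true of $\check\zeta*\zeta*m$. This measure is also even, so it equals its atom $(F_0/r_0^2)\,\delta_0$.

Complete monotonicity gives $\operatorname{Re}\hat J\ge0$, so $1+r_0'\hat J$ has no real zero. Hence
$$\hat m(\nu)=\frac{F_0}{r_0^2\,|1+r_0'\hat J(\nu)|^2}.$$
This determines $m$ uniquely, and the whole family converges. The density of $m$ and its total mass give the two limits in Eq. (9). ∎

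## References

Aoun, Y. (2021). Sharp asymptotics of correlation functions in the subcritical long-range random-cluster and Potts models. *Electron. Commun. Probab.* 26, no. 22.

Blanc, P., Donier, J., and Bouchaud, J.-P. (2017). Quadratic Hawkes processes for financial prices. *Quant. Finance* 17, 171.

Braun, W., Thul, R., and Longtin, A. (2017). Evolution of moments and correlations in nonrenewal escape-time processes. *Phys. Rev. E* 95, 052127.

Bressaud, X., Fernández, R., and Galves, A. (1999). Decay of correlations for non Hölderian dynamics. A coupling approach. *Electron. J. Probab.* 4, no. 3.

Chazottes, J.-R., Collet, P., Külske, C., and Redig, F. (2007). Concentration inequalities for random fields via coupling. *Probab. Theory Relat. Fields* 137, 201.

Cox, D. R., and Lewis, P. A. W. (1966). *The Statistical Analysis of Series of Events*. Methuen.

Dechant, A., and Sasa, S. (2020). Fluctuation–response inequality out of equilibrium. *Proc. Natl. Acad. Sci. USA* 117, 6430.

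Deger, M., Schwalger, T., Naud, R., and Gerstner, W. (2014). Fluctuations and information filtering in coupled populations of spiking neurons with adaptation. *Phys. Rev. E* 90, 062704.

Drew, P. J., and Abbott, L. F. (2006). Models and properties of power-law adaptation in neural systems. *J. Neurophysiol.* 96, 826.

Ermentrout, B. (1996). Type I membranes, phase resetting curves, and synchrony. *Neural Comput.* 8, 979.

Farkhooi, F., Muller, E., and Nawrot, M. P. (2011). Adaptation reduces variability of the neuronal population code. *Phys. Rev. E* 83, 050905.

Föllmer, H. (1982). A covariance estimate for Gibbs measures. *J. Funct. Anal.* 46, 387.

Fusi, S., and Mattia, M. (1999). Collective behavior of networks with linear (VLSI) integrate-and-fire neurons. *Neural Comput.* 11, 633.

Hawkes, A. G. (1971). Spectra of some self-exciting and mutually exciting point processes. *Biometrika* 58, 83.

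Johansson, A., and Öberg, A. (2003). Square summability of variations of g-functions and uniqueness of g-measures. *Math. Res. Lett.* 10, 587.

Johansson, A., Öberg, A., and Pollicott, M. (2012). Unique Bernoulli g-measures. *J. Eur. Math. Soc.* 14, 1599.

Kaluza, T. (1928). Über die Koeffizienten reziproker Potenzreihen. *Math. Z.* 28, 161.

Newman, C., and Spohn, H. (1998). The Shiba relation for the spin-boson model and asymptotic decay in ferromagnetic Ising models. Unpublished; see Aoun (2021).

Pozzorini, C., Naud, R., Mensi, S., and Gerstner, W. (2013). Temporal whitening by power-law adaptation in neocortical neurons. *Nat. Neurosci.* 16, 942.

Ramlow, L., and Lindner, B. (2021). Interspike interval correlations in neuron models with adaptation and correlated noise. *PLoS Comput. Biol.* 17, e1009261.

Ratnam, R., and Nelson, M. E. (2000). Nonrenewal statistics of electrosensory afferent spike trains: implications for the detection of weak sensory signals. *J. Neurosci.* 20, 6672.

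Schwalger, T., and Lindner, B. (2013). Patterns of interval correlations in neural oscillators with adaptation. *Front. Comput. Neurosci.* 7, 164.

Shiau, L., Schwalger, T., and Lindner, B. (2015). Interspike interval correlation in a stochastic exponential integrate-and-fire model with subthreshold and spike-triggered adaptation. *J. Comput. Neurosci.* 38, 589.

Urdapilleta, E. (2011). Onset of negative interspike interval correlations in adapting neurons. *Phys. Rev. E* 84, 041904.

Urdapilleta, E. (2016). Noise-induced interspike interval correlations and spike train regularization in spike-triggered adapting neurons. *EPL* 115, 68002.
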